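# The Information in the Ranks of a Bivariate Normal Sample and the Uniform Rate Optimality of Kendall's Tau

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to absolute constants, the Fisher information about the correlation $\rho$ that the ranks of a bivariate normal sample retain, and the information that they lose. The bounds hold for every sample size $n\ge2$ and every $|\rho|<1$. Put $\sigma^2=1-\rho^2$. In units of one complete observation, the ranks retain order $\min\{n,n^2\sigma\}$ and lose order
$$\min\Big\{n,\ \sigma^{-2}\log\big(1+\sigma\sqrt{\log(2+n\sigma)}\big)\Big\}.$$
Consequently a rank-based estimator can match Pearson's coefficient if and only if $n\sigma\to\infty$. Kendall's tau (KT) attains the Cramér–Rao bound of the ranks within an absolute factor for all $n$ and $\rho$, and with factor tending to one when $n\sigma\to0$. In contrast, the usual estimators based on Spearman's rho (SR) and on normal scores can have a mean square error (MSE) larger than that of KT by a factor of order $n$.

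**Index Terms:** Bivariate normal, Fisher information, Gaussian copula, Kendall's tau, rank likelihood, Spearman's rho.

## I. Introduction

When normal data are observed only ordinally, or through unknown increasing distortions, it is natural to estimate their correlation from the ranks. Xu, Hou, Hung and Zou [1] asked whether SR or KT should then be used. They derived exact moment formulae and found that the two differ most under strong correlation. As $|\rho|\to1$, the asymptotic relative efficiencies (AREs) with respect to Pearson's coefficient tend to $0.6947$ for SR and $0.8270$ for KT. Molzon and Pinelis [2] proved that the pairwise AREs are monotone in $|\rho|$.

These figures describe two particular statistics and let $n\to\infty$ before $|\rho|\to1$. A more basic question lies behind them: for a given $n$ and $\rho$, how much can *any* rank method learn, and which coefficient comes close to that limit?

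For fixed $\rho$, the first-order answer is known. Klaassen and Wellner [3] showed that the normal-scores coefficient is as efficient as Pearson's. Hoff, Niu and Wellner [4] proved local asymptotic normality of the rank likelihood by approximating the normal score function with a rank statistic. Segers, van den Akker and Werker [5] constructed efficient estimators in structured models. These results are pointwise in $\rho$. They cannot hold uniformly, because the two rank vectors coincide with high probability when $\rho$ is close enough to one.

This paper answers the question uniformly. First, we find the order of both the retained and the lost information for all $n$ and $\rho$, with sharp constants at the two ends of the range. Second, we locate the threshold for efficient rank-based estimation and give an estimator that reaches it. Third, we show that KT is rate optimal on both sides of the threshold, whereas the usual SR and normal-scores estimators are not.

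Section II gives the definitions and Section III the auxiliary results. Section IV states the main theorems, Section V applies them to estimators, and Section VI concludes. The longer proofs are in the appendices.

## II. Basic Definitions and General Properties

### A. Definitions

Let $\{(X_i,Y_i)\}_{i=1}^n$, $n\ge2$, be i.i.d. standard bivariate normal pairs with correlation $\rho$. Let $P_i$ and $Q_i$ be the ranks of $X_i$ and $Y_i$, and let $\mathcal R$ be the $\sigma$-field generated by all the ranks. Replacing $Y$ by $-Y$ if necessary, we assume $0\le\rho<1$. Write
$$\sigma=\sqrt{1-\rho^2},\qquad z=\tanh^{-1}\rho,\qquad \theta=\cos^{-1}\rho,\qquad S_2=\sin^{-1}(\rho/2).$$

Let $N$ be the number of discordant pairs. Then KT and SR are
$$r_K=1-\frac{4N}{n(n-1)},\qquad r_S=1-\frac{6\sum_i(P_i-Q_i)^2}{n(n^2-1)}.$$
As in [1], put $\hat\rho_K=\sin(\pi r_K/2)$ and $\hat\rho_S=2\sin(\pi r_S/6)$. Also put $\hat\theta_K=\cos^{-1}\hat\rho_K=\pi N/\binom n2$.

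We write $\mathbb E$ and $\mathbb V$ for mean and variance. The standard normal density, distribution function and upper tail are $\varphi$, $\Phi$ and $\bar\Phi$. The positive constants $c$ and $C$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, are absolute unless stated otherwise.

### B. Retained and Lost Information

The variables
$$U_i=\frac{X_i+Y_i}{\sqrt{2(1+\rho)}},\qquad V_i=\frac{X_i-Y_i}{\sqrt{2(1-\rho)}}$$
are independent standard normals. Multiplying the data by $\sqrt{\cosh z}$ preserves the ranks and gives $(X_i\pm Y_i)/\sqrt2$ the variances $e^{\pm z}$. In this scaled model the score for $z$ is
$$f=\frac{|U|^2-|V|^2}2=\sum_i\psi(X_i,Y_i),\qquad \psi(x,y)=\frac{2xy-\rho(x^2+y^2)}{2\sigma^2}.$$
It has variance $n$ and is orthogonal to the scores of the marginal means and variances. The complete sample therefore carries information $n$ about $z$.

The score of the ranks is $\mathbb E(f|\mathcal R)$. The information retained and the information lost are
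$$I_n=\mathbb V\big(\mathbb E(f|\mathcal R)\big),\qquad D_n=n-I_n=\mathbb E\,\mathbb V(f|\mathcal R).$$
By the van Trees inequality [6], every rank-based estimator $\hat z$ satisfies
$$\sup_{|z-z_0|\le h}\mathbb E(\hat z-z)^2\ge\Big(\sup_{|z-z_0|\le h}I_n+\frac{\pi^2}{h^2}\Big)^{-1}.\tag{1}$$

## III. Auxiliary Results

### A. Some Known Results

The sample has density proportional to $e^{-\mathcal E}$, where
$$\mathcal E=\frac1{2\sigma^2}\sum_i(X_i^2+Y_i^2-2\rho X_iY_i).$$
Its Hessian $\Lambda$ has eigenvalues in $[1/2,\,2/\sigma^2]$. For a vector field $H=(H^X,H^Y)$ on $\mathbb R^{2n}$, put $\delta H=H\cdot\nabla\mathcal E-\operatorname{div}H$. Fields, and functions whose gradients are taken, are assumed locally Lipschitz with derivatives of polynomial growth.

**Lemma 1.** We have $\mathbb E\hat\theta_K=\theta$ and
$$\mathbb V(\hat\theta_K)=\binom n2^{-1}\Big[\theta(\pi-\theta)+\frac{n-2}{18}(\pi^2-36S_2^2)\Big]\asymp\frac{\sigma}{n^2}+\frac{\sigma^2}n,\tag{2}$$
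$$1-\mathbb Er_S=\frac6\pi\Big[\Delta+\frac{\theta-3\Delta}{n+1}\Big],\qquad \Delta=\frac\pi6-S_2=\frac{1-\rho}{\sqrt3}+O(\sigma^4).\tag{3}$$
Moreover,
$$\mathbb E[G\,\delta H]=\mathbb E[\nabla G\cdot H],\qquad \mathbb E(\delta H)^2=\mathbb E\big[H^T\Lambda H+\operatorname{tr}((DH)^2)\big].\tag{4}$$

*Proof.* Formulae (2) and (3) restate those of Esscher and Moran; see [1, Lemma 2]. The identities (4) are Gaussian integration by parts [7]. ∎

Since $d\theta/dz=-\sigma$, the Cramér–Rao inequality and (2) give
$$I_n\ge\sigma^2/\mathbb V(\hat\theta_K)\asymp\min\{n,n^2\sigma\}.\tag{5}$$

### B. Fields That Preserve the Ranks

Call $H$ *tangent* if $H^X_j=H^X_k$ whenever $X_j=X_k$, and $H^Y_j=H^Y_k$ whenever $Y_j=Y_k$.

**Lemma 2.** If $H$ is tangent, then $\mathbb E(\delta H|\mathcal R)=0$.

*Proof.* Each value of the ranks corresponds to a polyhedral cone, and $H$ is parallel to its faces. Apply the divergence theorem to $e^{-\mathcal E}H$. ∎

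**Lemma 3.** Let $K(x,x')$ be a smooth, symmetric, nonzero kernel with derivatives of polynomial growth, and let $K_1=\partial_xK$. For independent standard normals $X,X'$, put
$$a=\mathbb EK(X,X),\qquad q=\mathbb E\big[K_1(X,X')^2+4\sigma^{-2}K(X,X')^2\big],$$
$$q_0=4\,\mathbb E\big[K_1(X,X)^2+\sigma^{-2}K(X,X)^2\big].$$
Then $\sigma^2D_n\ge2a^2/(q+q_0/n)$.

*Proof.* See Appendix A. ∎

### C. Approximation by Rank Statistics

**Lemma 4.** Suppose that $\sigma^2\log n\ge1$ and $1\le\ell\le\sqrt{\log n}$. Let $\chi(x,y)$ be smooth and symmetric, with
$$\mathbb E[\partial_x\chi(X,Y)|X]=0,\qquad |\partial_x\partial_y\chi|\le\sigma^{-2},\qquad \Pr\{\partial_x\partial_y\chi(X,Y)\ne0\}\le7\bar\Phi(\ell).$$
Then
$$\sigma^2\,\mathbb E\,\mathbb V\Big(\sum_i\chi(X_i,Y_i)\,\Big|\,\mathcal R\Big)\le2\log\frac{\log n}{\ell^2}+C.$$

*Proof.* See Appendix B. ∎

The next lemma concerns normal scores clipped near $\pm\ell$. Fix a smooth nonincreasing function $\beta$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. Define $m$ and $b$ by $m(0)=b(0)=0$ and
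$$m'(x)=\beta\big(\ell(|x|-\ell)\big),\qquad b'(x)=\sigma^{-2}m'(x)\big(m(x)-\mathbb E[m(Y)|X=x]\big).$$
With $J=m\circ\Phi^{-1}$, put
$$T_\ell=\frac1{2\sigma^2}\sum_i\Big[J\Big(\frac{P_i}{n+1}\Big)-J\Big(\frac{Q_i}{n+1}\Big)\Big]^2,$$
$$\psi_\ell(x,y)=b(x)+b(y)-\frac{(m(x)-m(y))^2}{2\sigma^2}.$$

**Lemma 5.** If $1\le\ell\le2/\sigma$ and $n\sigma\varphi(\ell)\ge1/6$, then
$$\mathbb V\Big(T_\ell+\sum_i\psi_\ell(X_i,Y_i)\Big)\lesssim\ell/\sigma,\tag{6}$$
$$\mathbb V\big((\psi-\psi_\ell)(X,Y)\big)\lesssim\ell\varphi(\ell).\tag{7}$$

*Proof.* See Appendix C. ∎

## IV. Main Results

### A. The Information for All $n$ and $\rho$

**Theorem 1.** For every $n\ge2$ and $|\rho|<1$,
$$I_n\asymp\min\{n,\ n^2\sigma\},\tag{8}$$
$$D_n\asymp\min\Big\{n,\ \frac1{\sigma^2}\log\Big(1+\sigma\sqrt{\log(2+n\sigma)}\Big)\Big\}.\tag{9}$$
In particular, along any sequence of correlations, $I_n/n\to1$ if and only if $n\sigma\to\infty$.

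*Proof.* See Appendix E. ∎

*Remark 1.* Formula (9) contains three regimes.

| Range | Order of $I_n$ | Order of $D_n$ |
|---|---|---|
| $\sigma\le1/n$ | $n^2\sigma$ | $n$ |
| $1/n<\sigma<(\log n)^{-1/2}$ | $n$ | $\sigma^{-1}\sqrt{\log(2n\sigma)}$ |
| $\sigma\ge(\log n)^{-1/2}$ | $n$ | $\sigma^{-2}[1+\log(\sigma^2\log n)]$ |

### B. Sharp Constants

**Theorem 2.** (a) If $n\sigma\le1$, then
$$I_n=\mathbb EN\,[1+O(n\sigma)],\qquad\text{where }\ \mathbb EN=\binom n2\frac\theta\pi.$$

(b) If $\sigma^2\log n\ge1$ and $L=2\log(\sigma^2\log n)$, then
$$L-C\le\sigma^2D_n\le\min\big\{L+C\sqrt{1+L},\ 2\log\log n+C\big\}.$$

*Proof.* See Appendix D. ∎

*Remark 2.* By (a), when $n\sigma\to0$ each expected discordant pair is worth one complete observation. By (b), $D_n\sim2\sigma^{-2}\log(\sigma^2\log n)$ whenever $\sigma^2\log n\to\infty$. For fixed $\rho$, the loss is $2\log\log n/(1-\rho^2)$ plus a bounded term. A loss of order $\log\log n$ is familiar from the deficiencies of normal-scores tests found by Bickel and van Zwet [8].

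## V. Estimators of the Population Correlation

### A. The Threshold for Efficiency

Let $s_n(z)$ be the rank score at parameter $z$. Let $\tilde z$ be $\tanh^{-1}\hat\rho_K$ rounded to the grid $n^{-1/2}\mathbb Z$, with $\tilde z=0$ if $|\hat\rho_K|=1$. Le Cam's one-step construction gives the rank statistic
$$\hat z=\tilde z+s_n(\tilde z)/n.$$

**Theorem 3.** Let the true parameter be $z_n$, and put $\sigma_n=1/\cosh z_n$.

(a) If $n\sigma_n\to\infty$, then $\sqrt n(\hat z-z_n)\to\mathcal N(0,1)$ in distribution.

(b) If $n\sigma_n$ is bounded, no rank-based estimator has this limit along all parameter sequences $z_n+O(n^{-1/2})$.

*Proof.* (a) By (2), $\hat\theta_K/\theta=1+O_P(n^{-1/2})$. Since $z=-\log\tan(\theta/2)$, it follows that $\tilde z-z_n=O_P(n^{-1/2})$.

Take a deterministic sequence $z'=z_n+O(n^{-1/2})$. In the scaled model, the full score at $z'$ is
$$f(z')=\tfrac12\big(e^{z_n-z'}|U|^2-e^{z'-z_n}|V|^2\big)=f-n(z'-z_n)+O_P(1).$$
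By Theorem 1, $s_n(z')-f(z')=o_P(\sqrt n)$ under $z'$. The same holds under $z_n$, because the two normal scale models are contiguous. With probability arbitrarily close to one, $\tilde z$ lies among boundedly many such grid points. Hence $\sqrt n(\hat z-z_n)=f/\sqrt n+o_P(1)$, and the central limit theorem applies.

(b) By (9), there is $c'>0$ with $I_n\le(1-c')n$ for $|z-z_n|\le1$. Choose $h$ with $\pi^2/h^2<c'$, and clip the estimator to the interval $|z-z_n|\le h/\sqrt n$. Its normalized error is now bounded. The assumed limit would therefore make the maximum of $n\cdot\mathrm{MSE}$ on this interval at most $1+o(1)$. This contradicts (1). ∎

### B. Kendall's Tau Versus Spearman's Rho

Since $\hat\theta_K$ is unbiased, its efficiency relative to the Cramér–Rao bound of the ranks is
$$e_K=\frac{\sigma^2/I_n}{\mathbb V(\hat\theta_K)}\le1.$$
Let $\mathrm{MSE}_K$ and $\mathrm{MSE}_S$ be the MSEs of $\hat\rho_K$ and $\hat\rho_S$.

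**Theorem 4.** (a) We have $e_K\ge c$ for all $n$ and $\rho$. If $n\sigma\to0$, then $e_K\to1$. If $n\sigma\to\infty$, then $e_K-9\sigma^2/(\pi^2-36S_2^2)\to0$.

(b) If $\sigma\ge n^{-2}$, then $\mathrm{MSE}_K\lesssim\sigma^4/I_n$. If also $\sigma\le cn^{-1/3}$, then
$$\frac{\mathrm{MSE}_S}{\mathrm{MSE}_K}\gtrsim\frac1{n\sigma^2+\sigma}.$$
In particular, this ratio is at least of order $n$ at $\sigma=1/n$.

*Proof.* Part (a) follows from (2), Theorem 1 and Theorem 2(a).

For (b), note that a pair $j,k$ is discordant exactly when $|U_j-U_k|<e^{-z}|V_j-V_k|$, and that $e^{-z}\le\sigma$. Consider a forest on the sample indices with $r\le4$ edges. Conditioning on $V$ and removing leaves shows that all its edges are discordant with probability $O(\sigma^r)$.

Expand $\mathbb E(N-\mathbb EN)^4$ over quadruples of edges. A term vanishes if some edge is disjoint from the other three. Otherwise, a spanning tree shows that each component with $v$ vertices contributes $O(\sigma^{v-1})$. Since $n^2\sigma\ge1$,
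$$\mathbb E(N-\mathbb EN)^4\lesssim\sum_{v=2}^5n^v\sigma^{v-1}+(n^2\sigma+n^3\sigma^2)^2\lesssim(n^2\sigma)^2\,\mathbb V(N).$$
Now $|\hat\rho_K-\rho|\le\sigma|\hat\theta_K-\theta|+(\hat\theta_K-\theta)^2/2$. Therefore
$$\mathrm{MSE}_K\lesssim\sigma^2\,\mathbb V(\hat\theta_K)\asymp\frac{\sigma^4}n+\frac{\sigma^3}{n^2}\asymp\frac{\sigma^4}{I_n}.$$

The derivative of $2\sin(\pi r/6)$ is at least $\pi\sqrt3/6$ on $[-1,1]$. Hence $1-\hat\rho_S\ge(\pi\sqrt3/6)(1-r_S)$, and (3) gives
$$\rho-\mathbb E\hat\rho_S\ge\frac{\sqrt3(\theta-3\Delta)}{n+1}-C\sigma^4\gtrsim\frac\sigma n$$
for $\sigma\le cn^{-1/3}$. Thus $\mathrm{MSE}_S\gtrsim\sigma^2/n^2$. ∎

*Remark 3.* The normal-scores coefficient $r_N$ fails in the same way. The scores $\Phi^{-1}(k/(n+1))$ have increments $\gtrsim1/n$ and sum of squares $\lesssim n$, so $1-r_N\gtrsim1-r_S$. At $\sigma=c/n$ with $c$ small, (3) gives $\rho-\mathbb Er_N\gtrsim\sigma/n$. The MSE of $r_N$ then exceeds $\mathrm{MSE}_K$ by a factor at least of order $n$, although $r_N$ is efficient at every fixed $\rho$.

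## VI. Concluding Remarks

The choice of a rank method in the normal model is governed by $n\sqrt{1-\rho^2}$.

1. When this quantity is large, ranking loses a negligible fraction of the sample, and one scoring step from KT is efficient.
2. When it is bounded, every rank method loses a positive fraction of the sample.
3. When it is small, KT extracts asymptotically all the information in the ranks.
4. KT is within a constant factor of the information bound throughout. The estimators $\hat\rho_S$ and $r_N$ are not.

We have not identified the sharp constants between the two ranges where Theorem 2 is asymptotically exact, nor evaluated the absolute constants. The contaminated model of [1] is not treated here.

## Appendix A: Proof of Lemma 3

Put $\varepsilon_j=(Y_j-\rho X_j)/\sigma$. These are standard normal and independent of $X$. Define
$$H_i^X=\sum_jK(X_i,X_j)\varepsilon_j,$$
and define $H^Y$ by exchanging $X$ and $Y$. This field is tangent. Since $\partial f/\partial X_i=\varepsilon_i/\sigma$, (4) gives $\mathbb E[f\,\delta H]=2na/\sigma$.

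Put $M=\mathbb E\sum_{i,j}K(X_i,X_j)^2=\mathbb E|H^X|^2$. Then $\mathbb EH^T\Lambda H\le4M/\sigma^2$. Since $\partial H_i^X/\partial Y_j=K(X_i,X_j)/\sigma$, the off-diagonal blocks of $DH$ contribute at most $2M/\sigma^2$ to $\mathbb E\operatorname{tr}((DH)^2)$. For the diagonal blocks,
$$\frac{\partial H_i^X}{\partial X_j}=1_{i=j}\sum_lK_1(X_i,X_l)\varepsilon_l+K_1(X_j,X_i)\varepsilon_j-\frac\rho\sigma K(X_i,X_j).$$
Taking expectations given $X$ shows that each diagonal block contributes
$$n(n-1)\,\mathbb EK_1(X,X')^2+4n\,\mathbb EK_1(X,X)^2+\rho^2M/\sigma^2.$$
Adding these terms gives $\mathbb E(\delta H)^2\le2n^2(q+q_0/n)$. Finally, Lemma 2 and the Cauchy–Schwarz inequality give $(\mathbb E[f\,\delta H])^2\le D_n\,\mathbb E(\delta H)^2$. ∎

## Appendix B: Proof of Lemma 4

We use Hörmander's $L^2$ method for the Brascamp–Lieb inequality, as in [9], [10], together with a Hardy inequality at each face of a rank cell.

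**Step 1: A variance inequality on a rank cell.** Use as coordinates the two sample means and the $2n-2$ gaps $g_i>0$ between consecutive order statistics. Let $\mu\propto e^{-\mathcal E}$ be the conditional law on the cell. For each gap put
$$p_i=\partial_i\mathcal E,\qquad \kappa_i=\partial_i^2\mathcal E,\qquad \omega_i=(p_i/g_i)\,1\{p_i\ge\kappa_ig_i\}.$$
We claim that
$$\mathbb V_\mu(G)\le\mathbb E_\mu\sup_{H\in\mathbb R^{2n}}\Big\{2\nabla G\cdot H-H^T\Lambda H-\sum_i\omega_iH_i^2\Big\},\tag{10}$$
where $\Lambda$ is expressed in the new coordinates and the $H_i$ are the gap components of $H$.

Let $u\in C_c^\infty(\mathbb R^{2n})$ be even in every gap coordinate, and take $H=\nabla u$. On the face $g_i=0$, both $H_i$ and its tangential derivatives vanish. The identities (4) therefore hold under $\mu$ without boundary terms. Since $DH$ is symmetric, $\operatorname{tr}((DH)^2)\ge\sum_i(\partial_iH_i)^2$.

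On each line parallel to the $g_i$ axis, integration by parts gives
$$\int_0^\infty\Big[(\partial_iH_i)^2-\frac{p_i}{g_i}H_i^2\Big]e^{-\mathcal E}dg_i=\int_0^\infty\Big(\partial_iH_i-\frac{H_i}{g_i}\Big)^2e^{-\mathcal E}dg_i\ge0.$$
The indicator in $\omega_i$ is constant on such a line, because $\mathcal E$ is quadratic. Thus $2\mathbb E_\mu[G\,\delta H]-\mathbb E_\mu(\delta H)^2$ is at most the right side of (10).

It remains to show that the functions $\delta\nabla u$ are dense in the mean-zero subspace of $L^2(\mu)$. Suppose $v\in L^2(\mu)$ is orthogonal to all of them. Extend $v$ and $\mathcal E$ evenly to $\mathbb R^{2n}$; the extended $\mathcal E$ is locally Lipschitz. By symmetry, $v$ is orthogonal to $\delta\nabla u$ for every $u\in C_c^\infty$. So $w=ve^{-\mathcal E}$ solves $\operatorname{div}(\nabla w+w\nabla\mathcal E)=0$ in distributions. Since $w\nabla\mathcal E\in L^2_{\rm loc}$, both $w$ and $v$ lie in $H^1_{\rm loc}$. Testing with $\zeta^2v$ for a cutoff $\zeta$ yields
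$$\int|\nabla(\zeta v)|^2e^{-\mathcal E}=\int v^2|\nabla\zeta|^2e^{-\mathcal E}.$$
Letting $\zeta\uparrow1$ with $\|\nabla\zeta\|_\infty\to0$ shows that $v$ is constant. This proves (10).

**Step 2: Reduction to the gaps.** Take $G=\sum_j\chi(X_j,Y_j)$. In the original coordinates $\Lambda\ge1/2$, so the supremum in (10) is at most the sum of an $X$ part and a $Y$ part. By symmetry it suffices to bound the $X$ part.

Label the sample so that $X_1<\dots<X_n$, and put
$$k_i=\min(i,n-i),\qquad \nu_i=i(n-i)/n\le k_i,\qquad F_j=\partial_x\chi(X_j,Y_j).$$
With bars denoting sample means, define
$$A_i=\sum_{j>i}(X_j-\bar X),\qquad B_i=\sum_{j>i}(\varepsilon_j-\bar\varepsilon),\qquad W_i=\sum_{j>i}(F_j-\bar F).$$
Then $\partial_iG=W_i$, $p_i=A_i-\rho B_i/\sigma$ and $\kappa_i=\nu_i/\sigma^2$.

Given $X$, we have $B_i\sim\mathcal N(0,\nu_i)$, and the $F_j$ are independent, centered, $\sigma^{-1}$-Lipschitz functions of the $\varepsilon_j$. Put $\Sigma=\sum_j\mathbb V(F_j|X)$. The Gaussian Poincaré inequality and the bound $|F_j|\le(1+|\varepsilon_j|)/\sigma$ give
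$$\mathbb E(W_i^2|X)\le\min\{\nu_i/\sigma^2,\Sigma\},\qquad \mathbb E\Sigma\le7n\bar\Phi(\ell)/\sigma^2,\qquad \mathbb EW_i^4\lesssim k_i^2/\sigma^4.\tag{11}$$

We shall divide the gaps into good ones, on which $\omega_i>0$, and bad ones. Write $h=H^X$ in the original coordinates. Then
$$F\cdot h=n\bar F\bar h+\sum_iW_i(h_{i+1}-h_i),\qquad \sum_i(h_{i+1}-h_i)^2\le4|h|^2.$$
Using the weight $\omega_i$ for the good gaps and $|h|^2/2$ for everything else bounds the $X$ part by
$$\sum_{i\text{ good}}\frac{W_i^2}{\omega_i}+C\sum_{i\text{ bad}}W_i^2+Cn\bar F^2.\tag{12}$$
The last term has mean $O(\sigma^{-2})$.

**Step 3: Bad gaps.** We may assume that $n$ is large, since $\mathbb V(G)\lesssim n/\sigma^2$ by the Poincaré inequality. Let $\Omega$ be the event on which

- $|\bar X|\le1/2$;
- the middle order statistics lie in $[-1,1]$;
- for each $r\in\{1,\ell,\frac12\sqrt{\log n}\}$, at least $n\bar\Phi(r)/2$ of the $X_j$ exceed $r$, and at least as many lie below $-r$.

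Chernoff's bound gives $\Pr(\Omega^c)\lesssim\exp(-cn^{1/4})$.

Put $a_i=\sqrt{\log n}$ if $k_i\le\sqrt n$, and $a_i=1$ otherwise. On $\Omega$,
$$A_i\gtrsim a_ik_i.\tag{13}$$
For $k_i\le\sqrt n$, this follows from the count at $r=\frac12\sqrt{\log n}$. For the other $i$, it follows because $A_i$ is concave in $i$, vanishes at $0$ and $n$, and has maximum $\gtrsim n$.

For $i\ge n/2$, the increasing normal hazard gives
$$\Pr(g_i>x\,|\,X_i)\le\exp\big(-k_ix\,\varphi(X_i)/\bar\Phi(X_i)\big).$$
This hazard is $\gtrsim a_i$ on $\Omega$. The lower half is symmetric, so for all $i$,
$$\Pr(\Omega,\ g_i>x)\le e^{-ca_ik_ix}.\tag{14}$$

Let $\eta_i=\frac12k_i^{-1/4}$. Call gap $i$ *good* if $\Omega$ occurs, $|B_i|\le\sigma\eta_iA_i$ and $\kappa_ig_i\le A_i/2$. For a good gap, $p_i\ge(1-\eta_i)A_i\ge\kappa_ig_i$, and hence
$$1/\omega_i\le(1+2\eta_i)\,g_i/A_i.$$
By (13), (14) and $\sigma^2\log n\ge1$,
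$$\Pr(i\text{ bad})\lesssim e^{-cn^{1/4}}+e^{-c\sigma^2a_i^2\sqrt{k_i}}\lesssim e^{-ck_i^{1/4}}.$$
By (11) and the Cauchy–Schwarz inequality, the bad sum in (12) has mean $O(\sigma^{-2})$.

**Step 4: Good gaps.** By (11), (13) and (14), the terms containing $2\eta_i$ contribute at most $C\sigma^{-2}\sum_ik_i^{-5/4}\lesssim\sigma^{-2}$. What remains is the mean of
$$1_\Omega\sum_i\frac{g_i\,\mathbb E(W_i^2|X)}{A_i}=1_\Omega\int_{X_1}^{X_n}\frac{\mathbb E(W_{i(t)}^2|X)}{A_{i(t)}}\,dt,$$
where $i(t)$ is the gap containing $t$.

For $|t|\le\ell$, concavity gives $A_{i(t)}\ge n\bar\Phi(\ell)\ell/4$ on $\Omega$. By the bound on $\mathbb E\Sigma$, this range contributes $O(\sigma^{-2})$.

For $|t|>\ell$, we have $\nu_{i(t)}/A_{i(t)}\le1/(|t|-\frac12)$ on $\Omega$. By Jensen's inequality, each tail contributes at most
$$\sigma^{-2}\Big[\mathbb E\log\Big(1+\frac{\max_j|X_j|}\ell\Big)+C\Big]\le\sigma^{-2}\Big[\frac12\log\frac{\log n}{\ell^2}+C\Big].$$
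There are two tails for $X$ and two for $Y$, and the lemma follows. ∎

## Appendix C: Proof of Lemma 5

**Step 1: Local scales.** Define
$$w(t)=\varphi(|t|\wedge\ell),\qquad \tau(t)=\bar\Phi(|t|\wedge\ell),\qquad \gamma(t)=(n\sigma w(t))^{-1/2}.$$
Mills' ratio gives $w\asymp(1+|t|\wedge\ell)\tau$. The hypotheses and the chain rule then give
$$\gamma\lesssim1,\qquad \frac1{n\tau}\lesssim\gamma^2,\qquad |J^{(k)}(\Phi(t))|\lesssim\frac1{w\tau^{k-1}}\quad(k=1,2,3).\tag{15}$$

For a point $(x,y)$, put $t=(x+y)/2$ and $s=(x-y)/\sigma$. For a sample point these are independent normals, $s$ has variance at most $2$, and $t$ has density at most $\sqrt2\,\varphi$.

Let $\Gamma$ denote any factor of the form $Ce^{C|s|}$. The logarithms of $w$, $\tau$ and $\gamma$ are $C\ell$-Lipschitz, and $\sigma\ell\le2$. Their values at $x$, $y$ and $t$ therefore agree up to a factor $\Gamma$. We evaluate them at $t$ unless another argument is shown.

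**Step 2: Errors of the ranks.** Fix $(x,y)$, and put $u=\Phi(x)$ and $v=\Phi(y)$. Let $\tilde u=u+d_1$ and $\tilde v=v+d_2$ lie in $(0,1)$. Assume that $(n+1)\tilde u$ and $(n+1)\tilde v$ differ by $O(1)$ from $\#\{j:X_j<x\}$ and $\#\{j:Y_j<y\}$. All estimates in this step remain valid after conditioning on at most three sample points.

The indicators $1\{X_j<x\}$ and $1\{Y_j<y\}$ differ only if $|t_j-t|\le\sigma|s_j-s|/2$. This has probability at most $\Gamma\sigma w$. Rosenthal's inequality and (15) give, for each fixed $p$,
$$\|d_1\|_p+\|d_2\|_p\le\Gamma\sqrt{\tau/n},\qquad \|d_1-d_2\|_p\le\Gamma\sigma w\gamma,\qquad |u-v|\le\Gamma\sigma w.\tag{16}$$

Put $\tilde x=\Phi^{-1}(\tilde u)$. If $|d_1|\le\tau(x)/2$, then $\tau(x)/\tau(\tilde x)\le2$. Otherwise,
$$\tau(x)/\tau(\tilde x)\lesssim n\tau(x)\le4nd_1^2/\tau(x).$$
Also $w(x)/w(\tilde x)\le\max\{1,\tau(x)/\tau(\tilde x)\}$, and the same statements hold for $y$. Since $w$ and $\tau$ are unimodal, the derivative bounds in (15) hold throughout the interval spanned by $u,v,\tilde u,\tilde v$, up to a random factor whose $L^p$ norm is at most $\Gamma$.

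For $k=0,1$, let $\Delta_k(u,v)=J^{(k)}(u)-J^{(k)}(v)$. With $u_r=u+rd_1$ and $v_r=v+rd_2$,
$$\Delta_k(\tilde u,\tilde v)-\Delta_k(u,v)=\int_0^1\Big\{J^{(k+1)}(u_r)(d_1-d_2)+\big[J^{(k+1)}(u_r)-J^{(k+1)}(v_r)\big]d_2\Big\}dr.$$
Hölder's inequality, (15) and (16) now yield
$$|\Delta_k(u,v)|\le\frac{\Gamma\sigma}{\tau^k},\qquad \|\Delta_k(\tilde u,\tilde v)-\Delta_k(u,v)\|_4\le\frac{\Gamma\sigma\gamma}{\tau^k},\qquad \|J'(\tilde v)-J'(v)\|_4\le\frac{\Gamma\gamma}w.\tag{17}$$

For $\xi,\zeta\in\{-1,0,1\}$, define
$$R(u,v)=\sigma^{-2}\Delta_0(u,v)\,[\xi J'(u)-\zeta J'(v)],\qquad \Xi=\frac{|\xi|}\tau+\frac{|\xi-\zeta|}{\sigma w}.$$
The bracket equals $\xi\Delta_1+(\xi-\zeta)J'(v)$. Hence (17) implies
$$|R(u,v)|\le\Gamma\Xi,\qquad \|R(\tilde u,\tilde v)-R(u,v)\|_2\le\Gamma\Xi\gamma.\tag{18}$$

**Step 3: Moving one observation.** Let $G=T_\ell+\sum_i\psi_\ell(X_i,Y_i)$. Call the last observation $(x_0,y_0)$, and mark its local quantities by the subscript $0$. Let $G^\circ$ be the value of $G$ when this observation is replaced by $(0,0)$. The Efron–Stein inequality [11] gives
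$$\mathbb V(G)\le n\,\mathbb E(G-G^\circ)^2.$$

Condition on $(x_0,y_0)$. Moving the last point from the origin to $(x_0,y_0)$ changes the ranks of observation $i<n$ by
$$\xi_i=1\{X_i>x_0\}-1\{X_i>0\},\qquad \zeta_i=1\{Y_i>y_0\}-1\{Y_i>0\}.$$
By (17), the last point's own term in $T_\ell$ cancels the quadratic part of its $\psi_\ell$ term, up to an $L^2$ error $\Gamma_0\gamma_0$. The same holds at the origin, since $\gamma(0)\le\gamma_0$. Up to this error,
$$G-G^\circ=b(x_0)+b(y_0)+\frac1{n+1}\sum_{i<n}\int_0^1R_i(\tilde u_{i,r},\tilde v_{i,r})\,dr.$$
Here $R_i$ uses $\xi_i,\zeta_i$, and its arguments interpolate linearly between the old and new ranks divided by $n+1$.

The variables $R_i(\Phi(X_i),\Phi(Y_i))$ are i.i.d. Since $J'(\Phi(x))=m'(x)/\varphi(x)$, the definition of $b$ shows that their mean is exactly $-b(x_0)-b(y_0)$.

We replace the integrals by these variables. To bound the product of two replacement errors, condition on the two observations involved and use (18) with the Cauchy–Schwarz inequality. This gives
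$$\mathbb E[(G-G^\circ)^2\,|\,x_0,y_0]\lesssim\Gamma_0\gamma_0^2+n^{-1}\mathbb E[\Gamma\Xi^2]+\big(\mathbb E[\Gamma\Xi\gamma]\big)^2,\tag{19}$$
where the expectations on the right are over one observation. The middle term covers the i.i.d. fluctuation, the squared replacement errors and the leftover $2[b(x_0)+b(y_0)]/(n+1)$.

We bound the two parts of $\Xi$ separately. If $\xi\ne0$, then $|t|\le T:=|t_0|+\sigma(|s|+|s_0|)$. Splitting the integrals at $\ell$ shows that
$$\int_0^T\frac{\varphi\gamma}\tau\,dt\lesssim\gamma(T),\qquad \frac1n\int_0^T\frac\varphi{\tau^2}\,dt\lesssim\frac1{n\tau(T)}\lesssim\gamma(T)^2,$$
and $\gamma(T)\le\Gamma\Gamma_0\gamma_0$.

If $\xi\ne\zeta$, then $t$ is within $\sigma(|s|+|s_0|)$ of $t_0$ or of $0$. On these intervals $\gamma\le\Gamma\Gamma_0\gamma_0$. Since $\varphi\le w$, the two relevant integrands satisfy
$$\frac{\varphi\gamma}{\sigma w}\le\frac\gamma\sigma,\qquad \frac\varphi{n\sigma^2w^2}\le\frac{\gamma^2}\sigma.$$

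Integrating in $t$ and then in $s$ bounds (19) by $\Gamma_0\gamma_0^2$. Consequently,
$$\mathbb V(G)\lesssim n\int\varphi\gamma^2\,dt=\frac1\sigma\int\frac\varphi w\,dt\lesssim\frac\ell\sigma.$$
This is (6).

**Step 4: The effect of clipping.** Put $\tilde b(x)=x^2/(2+2\rho)-b(x)$. Then
$$\psi-\psi_\ell=\tilde b(x)+\tilde b(y)-\frac{(x-y)^2-(m(x)-m(y))^2}{2\sigma^2}.$$
Let $\mathcal A=\{|x|\vee|y|>\ell\}=\{|t|+\sigma|s|/2>\ell\}$. Step 1 gives $\Pr(\mathcal A|s)\le\Gamma\bar\Phi(\ell)$, so $\mathbb E[s^41_{\mathcal A}]\lesssim\bar\Phi(\ell)$. The fraction above is at most $s^21_{\mathcal A}/2$ in absolute value.

Expand $m(Y)$ about $x$. Since $|m''|\lesssim\ell$, and $m''=0$ on $[-\ell,\ell]$,
$$\tilde b'(x)=\frac{x(1-m'(x)^2)}{1+\rho}+O\big(\ell\,\mathbb E[s^21_{\mathcal A}|X=x]\big).$$
The Poincaré inequality gives $\mathbb V(\tilde b(X))\lesssim\ell^2\bar\Phi(\ell)\le\ell\varphi(\ell)$. This proves (7). ∎

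## Appendix D: Proof of Theorem 2

**Part (a).** The lower bound follows from (2), (5) and $\theta=\sigma+O(\sigma^3)$. For the upper bound we prove that
$$I_n\le\mathbb EN+Cn^3\sigma^2.\tag{20}$$

Work in the coordinates $(U,V)$. The radial field is tangent, so Lemma 2 gives $\mathbb E(|U|^2+|V|^2\,|\,\mathcal R)=2n$. Hence
$$\mathbb E(f|\mathcal R)=\mathbb E(|U|^2-n\,|\,\mathcal R)=\mathbb E(\delta(U,0)\,|\,\mathcal R).$$
We replace $(U,0)$ by a smaller field that differs from it by a tangent field.

Label the sample so that $U_1\le\dots\le U_n$, and put $g_i=U_{i+1}-U_i$. For $j<k$, define
$$d_{jk}=e^{-z}|V_j-V_k|,\qquad e_{jk}=d_{jk}-(U_k-U_j).$$
The pair is discordant when $e_{jk}>0$, and it has a tie in $X$ or $Y$ when $e_{jk}=0$. The triangle inequality gives
$$e_{jk}\le e_{jl}+e_{lk}\qquad(j<l<k).\tag{21}$$

Put $M_i=\max_{j\le i<k}e_{jk}$ and $H_i=g_i+\min(M_i,0)$. Then $0\le H_i\le g_i$. Let $h$ be the vector with mean zero and increments $h_{i+1}-h_i=H_i$. It is continuous across ties in $U$, and so defines a Lipschitz field. If $e_{jk}=0$, then $H_i=g_i$ for $j\le i<k$. Thus $(U-h,0)$ is tangent, and Lemma 2 with (4) gives
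$$I_n\le\mathbb E\big(\delta(h,0)\big)^2=\mathbb E|h|^2+\mathbb E\sum_{i,l}\frac{\partial H_i}{\partial g_l}\frac{\partial H_l}{\partial g_i}.\tag{22}$$

Almost surely no $e_{jk}$ vanishes. Call gap $i$ *covered* if $M_i>0$, in which case $H_i=g_i$ locally. If $i$ is uncovered, then $H_i=g_i+e_{jk}$ for a maximizing interval $[j,k]$. This does not depend on $g_i$. Moreover, the interval contains no other uncovered gap: by (21), cutting it there would increase $e_{jk}$. Hence the double sum in (22) equals the number of covered gaps.

By (21), a point between two discordant points is discordant with one of them. The components of the discordance graph are therefore intervals. The number of covered gaps is $n$ minus the number of components, which is at most $N$.

It remains to bound $|h|$. Put $S=\sum_id_{i,i+1}\le2\sigma\sum_j|V_j|$. A minimal cover of the covered gaps by discordant intervals has overlap at most two, so the covered $H_i$ sum to at most $2S$. An uncovered $H_i$ is at most $d_{jk}$ for its maximizing interval, and these intervals also have overlap at most two. Thus $\sum_iH_i\le4S$, and
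$$\mathbb E|h|^2\le16n\,\mathbb ES^2\lesssim n^3\sigma^2.$$
This proves (20).

**Part (b), lower bound.** We may assume $n\ge9$. Let $h_k$ be the orthonormal Hermite polynomials and $M=\lfloor\log_9n\rfloor$. Apply Lemma 3 with
$$K(x,x')=\sum_{k=0}^{M-1}\frac{h_k(x)h_k(x')}{k+4/\sigma^2}.$$
Since $h_k'=\sqrt k\,h_{k-1}$,
$$q=a=\sum_{k<M}\frac1{k+4/\sigma^2}\ge\log\Big(1+\frac{\sigma^2M}4\Big)\ge\frac L2-C.$$
The hypercontractive bound $\|h_k\|_4\le3^{k/2}$ [7] and Minkowski's inequality give $q_0\le9^M\le n$. Therefore
$$\sigma^2D_n\ge\frac{2a^2}{a+1}\ge2a-2\ge L-C.$$

**Part (b), upper bounds.** Lemma 4 with $\chi=\psi$ and $\ell=1$ gives $\sigma^2D_n\le2\log\log n+C$.

For the other bound take $\ell=1/\sigma$. Lemma 5 applies because $n\sigma\varphi(\ell)\ge\sqrt{n/(2\pi\log n)}>1/6$. Lemma 4 applies to $\chi=\psi-\psi_\ell$, because the definition of $b$ makes $\partial_x\chi$ conditionally centered and
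$$\partial_x\partial_y\chi=\sigma^{-2}[1-m'(x)m'(y)].$$
The statistic $T_\ell$ is $\mathcal R$-measurable, and
$$f+T_\ell=\Big(T_\ell+\sum_i\psi_\ell(X_i,Y_i)\Big)+\sum_i\chi(X_i,Y_i).$$
The triangle inequality therefore gives $\sigma\sqrt{D_n}\le C+\sqrt{L+C}$. ∎

## Appendix E: Proof of Theorem 1

Formula (8) follows from (5), (20) and $I_n\le n$.

For (9) we need one more lower bound. Let $1\le\ell\le2/\sigma$ and $M=\lfloor\ell/\sigma\rfloor$. Fix a smooth nonzero function $\beta_0$ supported in $(0,1)$. Apply Lemma 3 with
$$K(x,x')=\sum_{k=0}^{M-1}u_k(x)u_k(x'),\qquad u_k(x)=\frac{\beta_0(x/\sigma-k)}{\sqrt{\sigma\varphi(k\sigma)}}.$$
The supports are disjoint, and $\varphi$ varies by a bounded factor on each. Hence
$$a\asymp M,\qquad q\lesssim M/\sigma^2,\qquad q_0\lesssim M/(\sigma^3\varphi(\ell)).$$
It follows that
$$D_n\gtrsim\frac\ell\sigma\min\{1,\ n\sigma\varphi(\ell)\}.\tag{23}$$

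*Case 1: $n\sigma\le1$.* The right side of (9) has order $n$, and $D_n\le n$. If $n\sigma$ is below a small absolute constant, (20) gives $D_n\ge n/2$. Otherwise, (23) with $\ell=1$ gives $D_n\gtrsim n$.

*Case 2: $n\sigma>1$ and $\sigma^2\log n<1$.* Take $\ell=\sqrt{2\log(2n\sigma)}$. Then $1\le\ell\le2/\sigma$ and $n\sigma\varphi(\ell)=1/\sqrt{8\pi}>1/6$. The right side of (9) has order $\ell/\sigma$, so (23) is the required lower bound. By (6) and (7),
$$D_n\le\mathbb V(f+T_\ell)\lesssim\ell/\sigma+n\ell\varphi(\ell)\lesssim\ell/\sigma.$$

*Case 3: $\sigma^2\log n\ge1$.* The right side of (9) has order $(1+L)/\sigma^2$. Theorem 2(b) gives the upper bound and $\sigma^2D_n\ge L-C$. Inequality (23) with $\ell=1/\sigma$ gives $\sigma^2D_n\gtrsim1$. Together these yield $\sigma^2D_n\asymp1+L$.

Finally, (9) gives $D_n/n\lesssim\sqrt{\log(2+n\sigma)}/(n\sigma)$, which tends to zero when $n\sigma\to\infty$. It also keeps $D_n/n$ bounded away from zero when $n\sigma$ is bounded. This proves the last assertion. ∎
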